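# How the Exactness of Job Shop Neighborhoods Depends on Their Radius: Random Instances with a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study descent on random instances of the job shop scheduling problem (JSP) with $N\to\infty$ jobs, a fixed number $M\ge2$ of machines, and bounded integer durations. A move of radius $r$ reverses at most $r$ disjunctive edges. We prove that, with high probability, no sequence of improving moves leads from a random schedule to a global optimum if $r=o(N^{1/3})$, while every maximal sequence does if $r/N^{2/3}\to\infty$. Both exponents are sharp: for $N^{1/3+\epsilon}\le r\le N^{2/3-\epsilon}$, the same starting point leads to a global optimum or to a non-global local optimum, depending on which moves are taken. Non-global local optima vanish from the whole landscape at a third radius, $\Theta(N)$. If moves that preserve the makespan are allowed, radius 1 suffices to connect a random schedule to an optimum. Along the way we show that a random schedule exceeds the optimal makespan by order $N^{2/3}$ and lies at distance of order $N$ from the nearest optimum.

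## 1. Introduction

### 1.1 Motivations

This paper asks how small the moves of a descent algorithm can be if it is to solve a random JSP instance, and whether the answer depends on which improving moves it takes. Both questions concern a statistic of Streeter and Smith (2006). The *exactness* of the radius-$r$ neighborhood $\mathcal N_r$ is the probability that next-descent with this neighborhood takes a random schedule to a global optimum.

#### 1.1.1 Understanding small improving moves

For fixed $M$, Streeter and Smith prove that a random schedule is typically within distance $N^{1+\epsilon}$ of an optimum. This shows that one jump suffices, but says nothing about the terrain in between. In their §6.5 they conjecture that the jump can be replaced by many smaller improving moves. We prove this for fixed $M$ and find the exponent of the smallest radius that works.

#### 1.1.2 Understanding the role of the scanning order

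In the definition of exactness, next-descent scans each neighborhood in a fixed but arbitrary order. If exactness is to describe a landscape, one would like this order not to matter. We show that over a polynomially wide range of radii, the order decides whether exactness tends to 0 or to 1.

### 1.2 Contributions

Let $M\ge2$ be fixed, and let durations be drawn independently from a fixed distribution on finitely many positive integers. Our main results are as follows.

- If $r=o(N^{1/3})$, the expected exactness of $\mathcal N_r$ tends to 0 for every scanning order (Corollary 1).
- If $r/N^{2/3}\to\infty$, it tends to 1 for every scanning order (Theorem 3).
- If $N^{1/3+\epsilon}\le r\le N^{2/3-\epsilon}$, it tends to 1 for one instance-dependent scanning order and to 0 for another (Theorem 5).
- The least radius at which *every* local optimum is global is $\Theta(N)$ with high probability (Theorem 2).

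Two further results explain the exponent $1/3$.

- A random schedule has excess makespan of order $N^{2/3}$, and its distance to the nearest optimum is of order $N$ (Theorem 1).
- The obstacle to small moves is ties. A random schedule is typically joined to an optimum by adjacent swaps that never increase the makespan. If the durations are instead bounded and continuously distributed, strictly improving moves of radius $N^{\epsilon}$ suffice (Theorem 4).

## 2. Related Work

Our results touch on three lines of research.

### 2.1 Job Shop Landscapes

The closest work is that of Streeter and Smith (2006), whose model we use. Their Lemma 4 gives the distance bound $N^{1+\epsilon}$, and the proof of their Theorem 6 bounds the excess makespan by $N^{6/7+\epsilon}$. Their Corollary 4 states that the expected exactness at radius $N^{1+\epsilon}$ tends to 1. This follows from the distance bound when descent takes the best neighbor, as it does in their experiments. Our Theorem 3 lowers the radius and covers all scanning orders. We know of no intervening improvement on these bounds.

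On the empirical side, Watson et al. (2001) relate the cost of local search to the distance to the nearest optimum, and Marmion et al. (2011) study ties in flow shop landscapes.

### 2.2 Exact Neighborhoods

Neighborhoods whose local optima are all global have mostly been studied in the worst case, with negative results for the TSP (Savage, Weiner, & Bagchi, 1976; Papadimitriou & Steiglitz, 1977). For the JSP, van Laarhoven, Aarts, and Lenstra (1992) show that reversals of critical arcs lead from any schedule to an optimum. The makespan may increase along the way.

### 2.3 Many Jobs on Few Machines

Schedules with makespan close to the largest machine load can be built by vector summation (Sevast'janov, 1994) or from fluid relaxations with safety stocks (Bertsimas & Gamarnik, 1999; Dai & Weiss, 2002). These methods start from scratch, whereas we must stay close to a given schedule. Our Lemma 4 borrows the idea of a safety stock. Its induction over stages follows stability proofs for the first-buffer-first-served and nearest-to-source policies (Lu & Kumar, 1991; Andrews et al., 2001).

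## 3. The Job Shop Scheduling Problem

### 3.1 Problem Definition

**Definition (instance).** Each of $N$ jobs is a sequence of $M$ operations, one on each machine. The $i$th operation of a job has *stage* $i$, and operation $o$ has duration $\tau(o)$. An *arc* $a=(a^-,a^+)$ is a pair of consecutive operations of a job. The total duration on machine $m$ is $L_m$. We write $L=\max_m L_m$ and fix a machine $m^*$ of load $L$.

**Definition (schedule).** An *ordering* linearly orders the operations of each machine. It is a *schedule* if these orders and the arcs form an acyclic graph. Each operation then starts as early as possible, and the makespan $\ell(R)$ of the schedule $R$ is the largest total duration of a path. The optimal makespan is $\ell_{\min}\ge L$.

The *distance* between two orderings is the number of pairs that they order differently. A *swap* exchanges two operations that are adjacent on a machine. The set $\mathcal N_r(R)$ consists of the schedules within distance $r$ of $R$.

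**Definition ($r$-descent).** An $r$-descent is a sequence of schedules with strictly decreasing makespans, each within distance $r$ of the previous one. It is *maximal* if it cannot be extended.

### 3.2 Strain

**Definition (strain).** In a given ordering, let $w(o)$ be the total duration of the operations that precede $o$ on its machine. The *strain* of an arc is
$$s(a)=w(a^-)+\tau(a^-)-w(a^+).$$
This is the amount by which $a$ would be violated if no machine were ever idle.

**Definition (chain).** A *chain* is a sequence of arcs $a_1,\dots,a_k$ in which each $a_i^+$ equals $a_{i+1}^-$ or precedes it on its machine. It is *closed* if $k\ge1$ and the same holds for $a_k^+$ and $a_1^-$. Its strain is $\sum_i s(a_i)$, and it *ends on* the machine of $a_k^+$. The empty chain ends on every machine. For a schedule, $A_m$ denotes the largest strain of a chain ending on $m$.

**Lemma 1.**

(a) *The makespan of a schedule is $\max_m(L_m+A_m)$.*

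(b) *An ordering is a schedule if and only if it has no closed chain, and every closed chain has positive strain. In particular, an ordering with no arc of positive strain is a schedule of makespan $L$.*

(c) *If two orderings disagree on $n(o)$ pairs containing $o$, their values of $w(o)$ differ by at most $n(o)\max\tau$. The sum of the $n(o)$ is twice their distance.*

*Proof.* A chain determines a path that begins with the first operation of a machine, changes machine along $a_1,\dots,a_k$, skips no operation in between, and finishes with the last operation of $m$. Its length telescopes to $L_m+\sum_i s(a_i)$, and every path is contained in one of this form. In the same way, cycles give closed chains, and a closed chain gives a closed walk whose length is its strain. Part (c) is immediate. ∎

### 3.3 Random Schedules and Instances

Except in Theorem 4, durations are independent with a fixed distribution on $\{1,\dots,P\}$ and mean $\mu$. Constants may depend on this distribution and on $M\ge2$. An event holds *whp* if its probability tends to 1 as $N\to\infty$. We omit inessential rounding, and put
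$$h=N^{1/3},\qquad \eta=\log^2N.$$

**Definition (random instance and schedule).** Give each of the $NM$ operations an independent uniform *label* $u(o)\in[0,N]$. Each job visits the machines in order of increasing label. In the *random schedule* $S$, each machine also works in order of increasing label.

This is the distribution of Streeter and Smith. The routes are uniform permutations, and sorting all labels gives a uniformly shuffled list of job indices that is independent of the routes.

Let $\operatorname{gap}(a)=u(a^+)-u(a^-)$. For an interval $B\subseteq[0,N]$, let $Z_m(B)$ be the total duration of the operations on $m$ with labels in $B$, minus $\mu|B|$. An arc from machine $m$ to machine $m'$ has the following strain in $S$:
$$s(a)=Z_m([0,u(a^-)])-Z_{m'}([0,u(a^+)))-\mu\operatorname{gap}(a).\tag{3.1}$$

**Lemma 2.** *Whp the following hold for all $m\ne m'$, all intervals $B\subseteq[0,N]$ and all $y\ge1$.*

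(a) *$|Z_m(B)|\le\eta\sqrt{|B|+1}$. The number of labels of $m$ in $B$ differs from $|B|$ by at most the same amount.*

(b) *If $|B|\ge1$, then $O(y|B|/N+\eta)$ jobs have both an arc of gap at most $y$ and a label in $B$.*

(c) *If $y\le|B|/2$ and $y|B|\ge\eta N$, then $\Omega(y|B|/N)$ arcs from $m$ to $m'$ have gap at most $y$ and both labels in $B$.*

*Proof.* Each quantity is a sum of bounded independent terms, one for each job. A job is counted with probability $O(y|B|/N^2)$ in (b) and $\Omega(y|B|/N^2)$ in (c). Apply Bernstein's inequality and a union bound over integer endpoints and integer $y\le N$, and extend to other values by monotonicity. ∎

We also use three standard facts about empirical processes (van der Vaart & Wellner, 1996).

- The processes $N^{-1/2}Z_m([0,tN])$ converge in distribution, in the uniform norm, to independent limits. Each limit is a nondegenerate Brownian motion plus a random linear function.
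- On a fixed number of disjoint intervals of length $y$, where $y\to\infty$ and $y=o(N)$, the increments of the $Z_m$ rescaled by $\sqrt y$ converge to independent Brownian motions.
- The quantity $\zeta(B)=\max_m\sup_{B'\subseteq B}|Z_m(B')|$, with $B'$ ranging over intervals, satisfies $\mathbb E[\zeta(B)^6]=O(|B|^3)$ for $|B|\ge1$. This follows from symmetrization and the inequalities of Lévy and Khintchine.

**Definition (upper and lower exactness).** Let $p^+(r)$ be the probability that some $r$-descent from $S$ reaches a global optimum. Let $p^-(r)$ be the probability that every maximal $r$-descent from $S$ does.

**Proposition 1.** *Over all scanning orders, which may depend on the instance, the expected exactness of $\mathcal N_r$ has maximum $p^+(r)$ and minimum $p^-(r)$.*

*Proof.* Next-descent follows a maximal $r$-descent, so its expected exactness lies between the two values. To attain $p^+$, list first, whenever possible, an improving neighbor from which some $r$-descent reaches a global optimum. To attain $p^-$, do the same with non-global local optima. ∎

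## 4. Makespan and Distance of a Random Schedule

Over a stretch of $y$ labels, two machines drift apart by about $\sqrt y$. The stretch contains about $y^{3/2}/N$ arcs whose gap is smaller than this drift. So once every $N^{2/3}$ labels, one machine should have to wait about $N^{1/3}$ for another. We now make this precise.

**Definition (detour).** A *cell* is an interval of length $K_0h^2$, where $K_0$ is a large constant. A *detour* in a cell consists of an arc $a$ from machine 1 to machine 2 in its first quarter and an arc $b$ from machine 2 to machine 1 in its third quarter. Both must have gap at most $h$, and $s(a)+s(b)\ge h$ must hold in $S$.

**Lemma 3.** *There are constants $K_0,c>0$ such that, among any $n\to\infty$ given disjoint cells, whp at least $cn$ contain a detour.*

*Proof.* Consider the event that $Z_2(B)-Z_1(B')\ge\sqrt{K_0}\,h$ for all intervals $B,B'$ that begin in the first quarter of a given cell and end in its third. By the Brownian limit, its probability tends to some $p>0$ that does not depend on $K_0$. The events for two cells are asymptotically independent. By Chebyshev's inequality, whp the event holds in $(p+o(1))n$ cells.

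The numbers of candidates for $a$ and $b$, ignoring the condition on strain, converge to independent Poisson variables of mean $K_0/4$. This also holds jointly for two cells. So for large $K_0$, whp at most $pn/2$ cells lack a candidate for one of the two arcs.

In a cell where the event holds and both candidates exist, (3.1) gives $s(a)+s(b)\ge\sqrt{K_0}\,h-2\mu h\ge h$. ∎

We say that $X$ is *of order $f(N)$ in probability* if both $X/f(N)$ and $f(N)/X$ are bounded in probability.

**Theorem 1.** *The excess $\ell(S)-\ell_{\min}$ is of order $N^{2/3}$ in probability. The distance from $S$ to the nearest optimal schedule is of order $N$ in probability.*

*Proof.* **Upper bound on the distance.** Let $H=\omega\sqrt N$, where $\omega\to\infty$ and $\omega\le\log N$. In each job that has an arc of gap less than $H$, replace the label $u$ of the stage-$i$ operation by $(1-MH/N)u+iH$. Reorder the machines by the new labels.

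All gaps are now at least $H$, and no label has moved by more than $MH$. By Lemma 2, $O(H)$ jobs have changed, $O(H^2)$ pairs are reversed, and each $Z_m([0,t])$ has changed by $O(\eta)$. By (3.1), every strain is at most $2\zeta([0,N])+O(\eta)-\mu H$, which is negative whp. Lemma 1(b) gives an optimum within distance $O(\omega^2N)$, and $\omega$ may grow arbitrarily slowly. We have also recovered Corollary 2 of Streeter and Smith: $\ell_{\min}=L$ whp.

**Lower bound on the distance.** For $m\ne m'$, the limit of $N^{-1/2}(Z_m-Z_{m'})([0,tN])$ is continuous and almost surely positive somewhere. So for each $\gamma>0$ there is a $c>0$ such that the following holds with probability at least $1-\gamma-o(1)$. For every ordered pair $(m,m')$, we have $(Z_m-Z_{m'})([0,t])\ge c\sqrt N$ throughout some interval of length $cN$.

Take $m'=m^*$. By Lemma 2(c), this interval contains $\Omega(\sqrt N)$ arcs from $m$ to $m^*$ with gap at most $c\sqrt N/(2\mu)$. They belong to different jobs, and each has strain at least $c\sqrt N/3$ by (3.1) and Lemma 2(a). In a schedule of makespan $L$, no arc into $m^*$ has positive strain. By Lemma 1(c), every such schedule is at distance $\Omega(N)$, with a constant depending on $\gamma$.

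**Lower bound on the excess.** Detours in disjoint cells form a chain. Lemmas 1 and 3 therefore give $\ell(S)\ge L_1+\Omega(h^2)$ whp, while $L-L_1=O(\eta\sqrt N)$.

**Upper bound on the excess.** Cut $[0,N]$ into $h$ blocks of length $h^2$. Labels increase along every path of $S$. Within a block $B$, a path consists of runs on single machines, joined by arcs inside $B$. A run spanning the interval $B'$ has duration at most $\mu|B'|+\zeta(B)$. Since $\mu\ge1$, the block contributes at most
$$\mu|B|+\zeta(B)+\sum_{a\text{ in }B}\big(\zeta(B)-\operatorname{gap}(a)\big)_+\ \le\ \mu|B|+\zeta(B)+\frac{(\zeta(B)+h)^3}{h^2}\,Y,$$
where $Y=\sum_{a\text{ in }B}h^2/(\operatorname{gap}(a)+h)^2$.

The variable $Y$ is a sum over jobs of independent terms in $[0,M]$, and $\mathbb E[Y]\le M^2|B|h/N=M^2$. Hence $\mathbb E[Y^2]=O(1)$. By Cauchy–Schwarz, the right side has expectation $\mu|B|+O(h)$. Summing over blocks and using $\mathbb E[L_m]=\mu N$ gives
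$$\mathbb E[\ell(S)-L_m]=O(N^{2/3})\quad\text{for every }m.\tag{4.1}$$
Markov's inequality completes the proof. ∎

**Corollary 1.** *If $r=o(N^{1/3})$, then $p^+(r)\to0$.*

*Proof.* Makespans are integers, so an $r$-descent from $S$ stays within distance $r(\ell(S)-\ell_{\min})$ of $S$. Apply Theorem 1. ∎

## 5. Radii at Which Every Descent Succeeds

If $\ell(R)>L$, then every machine is idle at some time before $\ell(R)$. We will improve $R$ by deleting one unit of idle time from each machine and repairing the arcs that this violates.

### 5.1 Repairing Violated Arcs

We represent idle time by *dummy* operations of unit duration that belong to no job.

**Definition (layout).** A *layout* $T$ assigns integer start times to a set of operations so that those on machine $m$ tile an interval $[\alpha_m,\beta_m)$. An arc is *violated by* $T(a^-)+\tau(a^-)-T(a^+)$ if this number is positive.

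If $\ell(R)>L$, the *compressed layout* of $R$ is obtained by filling the idle time in $[0,\ell(R))$ with dummies, deleting one dummy from each machine, and closing up. It occupies $[0,\ell(R)-1)$ and violates each arc by at most 1. Any rearrangement of it that violates no arc yields a schedule better than $R$.

**Lemma 4.** *There is a constant $\kappa$ with the following property. Let the $n$ operations of a layout be divided into firm operations and fillers, with all dummies being fillers. Suppose that each arc between firm operations is violated by at most $K\ge1$, that all firm operations finish by time $e$, and that every $\beta_m\ge e+\kappa K$. Then the operations can be rearranged within the same intervals so that*

1. *no arc between firm operations is violated;*
2. *no firm operation moves earlier, and no filler moves later;*
3. *all firm operations finish by $e+\kappa K$; and*
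4. *at most $\kappa Kn$ pairs are reversed.*

*Proof.* See Appendix A. ∎

### 5.2 Traps

Our negative results use the following structure.

**Definition ($k$-trap).** A $k$-trap is a schedule of makespan at most $L+P$ in which at least $k$ arcs into $m^*$ have positive strain.

If $k>2Pr$, then no $r$-descent from a $k$-trap reaches makespan $L$. Indeed, such a descent has at most $P$ moves, so it changes $w(o)$ for at most $2Pr$ operations. The $k$ arcs belong to different jobs, so one of them keeps its positive strain.

**Definition (tightening).** Fix a machine $m^\circ\ne m^*$. Let $a_1,\dots,a_k$ be arcs of negative strain from $m^\circ$ to $m^*$, with $w(a_{i+1}^-)\ge w(a_i^-)+2P$. To *tighten* them, take $i=1,\dots,k$ in turn and swap $a_i^+$ with its predecessor on $m^*$ until $s(a_i)>0$.

Before the turn of $a_i$, its strain can only decrease. At the end of its turn, $1\le s(a_i)\le P$. This value never changes again, because a later $a_j^+$ already has $s(a_j)>0$ by the time it stands immediately after $a_i^+$. The strain of any other arc $b$ increases by at most $P$ for each $a_i^+$ that passes $b^-$.

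### 5.3 Arbitrary Starting Points

**Theorem 2.** *There are constants $c_0,C_0>0$ such that whp every local optimum of $\mathcal N_{C_0N}$ is global, while some local optimum of $\mathcal N_{c_0N}$ is not.*

The difficulty in the first statement is that an arbitrary schedule supplies no fillers. We create them by moving a random sample of about $V$ jobs to the end. The sample provides order $V$ fillers, but its removal causes violations of order only $\sqrt V$.

*Proof.* Whp, for all $m$ and $i$, the stage-$i$ operations on $m$ have total duration $(1+o(1))\mu N/M$. Fix such an instance and any schedule with makespan $\ell>L$. Note that $\ell\le MPN$. Let $T$ be its compressed layout.

Choose a small constant $\gamma$ and then a large constant $V$, and put $\theta=V/N$. Give each job and each dummy an independent uniform key in $[0,1]$, and *extract* those with key at most $\theta$. Let $F_m(t)$ be the extracted work on $m$ that starts before time $t$ in $T$. For $x\in[0,1]$, let $F_{m,i}(x)$ be the stage-$i$ work on $m$ with key at most $x\theta$.

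Each of these is a sum of independent terms with variance $O(V)$. Apply Kolmogorov's inequality to $F_m$. Apply Chebyshev's inequality on a grid of $O(1/\gamma)$ points to the monotone function $F_{m,i}$. For large $V$ and $N$, we obtain a choice of keys for which
$$|F_m(t)-\theta t|\le\gamma V,\qquad |F_{m,i}(x)-x\mu V/M|\le\gamma V$$
for all $m$, $i$, $x$ and $0\le t\le\ell-1$.

On each machine, close up the remaining operations. Append the extracted real operations, sorted by stage and then by key, and finally the extracted dummies. This moves $O(V)$ jobs and so reverses $O(N)$ pairs of real operations. Put $e_0=(1-\theta)(\ell-1)$.

- A remaining operation $o$ now starts within $\gamma V$ of $(1-\theta)T(o)$. Every arc had $T(a^-)\le T(a^+)$, so arcs of remaining jobs are violated by at most $K=P+2\gamma V$. All remaining operations finish by $e=e_0+\gamma V$.
- An extracted operation of stage $i$ and key $x\theta$ finishes within $(M+1)\gamma V$ of $e_0+(i-1+x)\mu V/M$. So no arc of an extracted job is violated.

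Apply Lemma 4 to the remaining operations and the extracted operations of stage 1, taking the latter and the dummies as fillers. We have $\beta_m\ge e_0+\mu V/M-2\gamma V\ge e+\kappa K$, as required. Fillers only move earlier, so the extracted jobs remain feasible. The result violates no arc, and Lemma 4 reverses $O(N)$ further pairs. This proves the first statement.

For the second, order each machine by stage and then by job index, as in the rule $\pi_\infty$ of Streeter and Smith. By the law of large numbers, whp the stage-$i$ operation of job $j$ has $w=((i-1)N+j)\mu/M+o(N)$, uniformly in $i$ and $j$. So every strain is at most $-\mu N/(2M)$. Whp there are also $(1+o(1))N/M$ arcs from $m^\circ$ to $m^*$.

Tighten $k=cN$ of these arcs, chosen from every $2P$th one along $m^\circ$. For small $c$, all other strains remain below $-P$. Running each machine without interruption, with $m^*$ starting at time $P$ and the others at time 0, then violates no arc. We have built a $k$-trap. For $c_0<c/(2P)$, a maximal $c_0N$-descent from it ends above $L=\ell_{\min}$. ∎

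### 5.4 Random Starting Points

A descent from $S$ makes $O(N^{2/3})$ moves and so travels a distance $O(rN^{2/3})$. To get stuck, it must make about $r$ arcs nearly tight, which requires a distance of about $r^2$. This suggests the exponent $2/3$.

The *waiting time* of an arc $a$ in a schedule is the time from the completion of $a^-$ to the start of $a^+$.

**Lemma 5.** *There is a constant $C_1$ with the following property. Let $\ell(R)>L$ and $C_1\le y\le L$. Call an operation firm if it is an end of an arc with waiting time less than $3y$. Suppose there are $f$ firm operations, and at most $y/C_1$ of them start in any time interval of length $y$. Then there is a better schedule within distance $C_1f$ of $R$.*

*Proof.* Take the compressed layout, and regard all other operations as fillers. Cut time into *slots* with lengths between $\lambda=2(\kappa+P)$ and $2\lambda$. A slot is *dirty* if a firm operation starts in it, and *clean* otherwise. For large $C_1$, each maximal run of dirty slots has length at most $y/2$.

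For each run that is followed by a clean slot, apply Lemma 4 with $K=1$ to the operations that start in the run or in the first half of that slot. If a run reaches the end of the layout, it is preceded by a clean slot. Apply Lemma 4 with time reversed to the operations that start in the second half of that slot or later.

These sets of operations are disjoint and have total size $O(f)$, so $O(f)$ pairs are reversed. No operation moves by more than $y$, so arcs with waiting time at least $3y$ are not violated.

Every other arc $a$ joins two firm operations. If they lie in the same run, Lemma 4 repairs the arc. Otherwise $a^-$ lies in the earlier run. It finishes by the midpoint of the clean slot after that run, and $a^+$ does not start before this midpoint. ∎

**Theorem 3.** *If $r/N^{2/3}\to\infty$, then $p^-(r)\to1$.*

*Proof.* By Theorem 2 we may assume $r\le C_0N$. Put $y=\gamma r$ for a small constant $\gamma$. The constants in the $O(\cdot)$ terms below do not depend on $\gamma$. By (4.1), whp $X=\ell(S)-\min_mL_m$ is $o(r)$.

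Let $R$ be any non-optimal schedule on any $r$-descent from $S$. Its distance from $S$ is at most $rX$. Call a job *stray* if one of its operations lies in at least $y$ reversed pairs. There are at most $2rX/y=o(y)$ stray jobs.

Consider an operation $o$ of any other job. Its machine is idle for at most $X$ in $R$. By Lemmas 1(c) and 2(a), its start time in $R$ is therefore $\mu u(o)+O(y)$. This has two consequences. If $o$ is firm, its job has an arc of gap $O(y)$. If $o$ starts in a given time interval of length $y$, its label lies in a given interval of length $O(y)$.

By Lemma 2(b), there are $O(y)$ firm operations in all. The number that start in any time interval of length $y$ is at most
$$O(y^2/N+\eta)+o(y)=(O(\gamma)+o(1))\,y.$$
For small $\gamma$, Lemma 5 gives a better schedule within distance $O(\gamma r)\le r$. So $R$ is not a local optimum. ∎

## 6. Radii at Which the Choice of Moves Matters

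A descent with radius near $N^{1/3}$ must cover a distance of order $N$ while spending only about $N^{2/3}$ units of makespan. It must therefore improve slowly. We first construct swaps that approach an optimum without increasing the makespan. We then find a large supply of cheap strict improvements, and attach one to each batch of swaps.

### 6.1 Swaps That Never Increase the Makespan

Fix $0<\delta<1/100$, and put
$$\rho=N^{1/2+\delta},\qquad \Lambda=N^{1/2+2\delta},\qquad Q=N^{5\delta}.$$

An arc $a$ is *close* if its gap is at most $\Lambda$. In that case we call $a^-$ a *tail* and $a^+$ a *head*. An operation that is both a head and a tail is a *link*, and one that is neither is *free*. The following hold whp.

1. There are $O(\Lambda)$ close arcs, and every label interval of length $10\Lambda$ contains at most $Q$ heads and tails.
2. Every label interval of length $\Lambda/2$ contains a close arc from $m$ to $m'$, for all $m\ne m'$.
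3. The labels of links are more than $10\Lambda$ from each other and from $0$ and $N$.

The first two follow from Lemma 2. A failure of the third requires two nearby links in different jobs, four nearby labels in one job, or a link near the boundary. The expected number of such configurations is $O(\Lambda^5/N^3+\Lambda^3/N^2)=o(1)$.

**Definition (relaxation).** The *mover* of a close arc $a$ is $a^+$, unless $u(a^+)$ is within $\Lambda$ of $N$ or of the label of a link on its machine. In that case the mover is $a^-$.

To *relax* an arc with mover $a^+$, take the first operation after $a^+$ on its machine that is not a head, and bring it to just before $a^+$ by swaps. If the mover is $a^-$, take the last operation before $a^-$ that is not a tail, and bring it to just after $a^-$.

An arc is *finished* once its mover has been swapped with $\rho$ free operations, counting swaps made while relaxing other arcs. Only unfinished arcs may be relaxed.

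By property 3, no mover is within $\Lambda$ of a link on its machine, or of the end of $[0,N]$ toward which it moves.

**Lemma 6.** *Whp the following hold throughout every sequence of relaxations starting from $S$.*

(a) *Any unfinished arc can be relaxed. This takes at most $Q$ swaps, all among operations with labels within $\Lambda$ of the mover's. Two operations ordered differently than in $S$ have labels within $10\rho$.*

(b) *No swap increases the strain of a close arc or creates a new chain of close arcs. Relaxing $a$ decreases $s(a)$.*

(c) *Every ordering visited is a schedule. Each $A_m$ is attained by a chain of close arcs and never increases.*

(d) *Arcs that are finished or not close have strain at most $-\rho/2$. The total number of swaps is $O(N^{1+3\delta})$.*

*Proof.* We maintain two invariants. First, each swap either moves a head later past a non-head or moves a tail earlier past a non-tail, and no link is ever swapped. Thus the heads on a machine keep their relative order, as do the tails and the free operations. Second, no head or tail has passed more than $\rho$ free operations.

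By the invariants, two reversed operations had at most $2\rho$ free operations between them in $S$. Their labels are then within $10\rho$, by Lemma 2(a) and property 1.

Now consider an unfinished arc with mover $a^+$; the other case is symmetric. The next free operation after $a^+$ exists, and is among the first $\rho$ free operations that followed $a^+$ in $S$. It and all operations now between them have labels within $20\rho$ of $u(a^+)$. So the relaxation involves no link and takes at most $Q$ swaps.

If the relaxation moves a free operation, each head that it passes has the same free operations before it as $a^+$ does. That head did not precede $a^+$ in $S$, so it has passed no more free operations than $a^+$. This preserves the invariants and proves (a).

For (b), the value of $w$ never decreases at a head and never increases at a tail. Also, no swap puts a head before a tail that it used to follow.

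For (c), let $a$ be an arc that is not close. Property 2 gives a close arc $b$ between the same machines, with labels in $[u(a^-)+\Lambda/4,\ u(a^-)+3\Lambda/4]$. By (a), $a^-$ precedes $b^-$ and $b^+$ precedes $a^+$. So $b$ can replace $a$ in any chain, closed or not, and $s(b)>s(a)$. Now (c) follows from (b) and Lemma 1.

For (d), (3.1) gives $s(a)=-\mu\operatorname{gap}(a)+o(\rho)$ in $S$. A finished arc has lost at least $\rho$. An arc that is not close begins below $-\Lambda/2$ and changes by $O(\rho)$. Finally, no pair is swapped twice, and each of the $O(\Lambda)$ heads and tails is swapped with $O(\rho)$ operations. ∎

**Theorem 4.** *Let durations have any fixed distribution on $(0,P]$, not necessarily on the integers. Whp some sequence of swaps leads from $S$ through schedules to a global optimum without ever increasing the makespan. If the distribution has no atoms, then $p^+(N^\epsilon)\to1$ for every $\epsilon>0$.*

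*Proof.* Lemmas 1, 2 and 6(a–c) do not use integrality. Arcs that are not close still have negative strain. So do finished arcs, because $\rho$ consecutive free operations have total duration $(1+o(1))\mu\rho$. Finishing all close arcs proves the first statement.

Without atoms, distinct sets of operations almost surely have distinct total durations, so every schedule has a unique longest path. While the makespan exceeds $L$, this path contains a close arc of positive strain, which must be unfinished. Relax it. By Lemma 6, this path is shortened or destroyed, and every other path determined by a chain of close arcs stays below the old makespan. This is an improving move of radius $Q$, and we may take $5\delta<\epsilon$. ∎

### 6.2 A Supply of Cheap Improvements

We return to integer durations. Cut $[0,N/4]$ into *zones* of length $h^2N^\delta$. An arc *meets* a zone if one of its labels lies there. It is *short* if it meets some zone and has gap at most $hN^\delta$. A close arc is *reserved* if it has a label within $2\Lambda$ of a label of a short arc.

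By Lemma 2(b), at most $Q$ short arcs meet each zone, and there are $O(hN^\delta Q)$ reserved arcs.

A zone is *good* if its middle third contains $cN^\delta$ disjoint cells with detours, for a small constant $c$. By Lemma 3 and Markov's inequality, whp at least half of the zones are good.

**Definition (pull).** To *pull* a zone is to relax, once each, the short arcs that meet it. This takes at most $Q^2$ swaps.

**Lemma 7.** *Whp the following holds. Starting from $S$, relax unreserved arcs and pull good zones in any order, pulling each zone at most $h/(3Q^2)$ times. Then each pull decreases every $A_m$ by at least 1. In particular, $\Omega(N^{2/3-11\delta})$ such pulls are available.*

*Proof.* Consider a good zone $B$ that is about to be pulled. Ends of short arcs meeting $B$ are swapped only in pulls of $B$ and its two neighbors. There are at most $h$ such swaps in total, so these arcs are unfinished.

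Let $t$ be the left endpoint of $B$, and put $z_m=Z_m([0,t))$. For a close arc $a$ from $m$ to $m'$ that meets $B$, call $s(a)-z_m+z_{m'}$ its *reduced strain*. By (3.1) and Lemma 2(a), the reduced strain in $S$ is
$$-\mu\operatorname{gap}(a)+O(\eta hN^{\delta/2}).$$
So if $a$ is not short, its reduced strain is negative, both in $S$ and now.

Take a chain of close arcs ending on a given machine, and suppose it contains no short arc meeting $B$. It is also a chain of $S$, so its labels increase. No close arc jumps over $B$. Hence its arcs that meet $B$ form a consecutive, possibly empty, portion leading from some machine $m_1$ to some machine $m_2$. The reduced strain of this portion is at most 0.

Replace this portion by

- an arc from $m_1$ to machine 1 in the second ninth of $B$, unless $m_1=1$;
- the $cN^\delta$ detours in the middle third of $B$; and
- an arc from machine 1 to $m_2$ in the eighth ninth of $B$, unless $m_2=1$.

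By Lemma 2(c), the connecting arcs can be chosen with gap at most $h$. The new arcs are separated from each other and from the rest of the chain by $\Omega(h^2)$ labels. By Lemma 6(a), the result is a chain of the current schedule, ending on the same machine. The new portion has reduced strain at least
$$chN^\delta-O(\eta hN^{\delta/2})-2Ph>0.$$
The terms $z_m$ telescope to the same value in both portions, so the strain of the chain has increased.

Thus every chain of close arcs attaining $A_m$ contains a short arc meeting $B$, and the pull lowers its strain or destroys it. All other chains of close arcs ending on $m$ already have strain at most $A_m-1$. Lemma 6(b,c) completes the proof. ∎

### 6.3 Two Descents from the Same Schedule

**Theorem 5.** *Fix $0<\epsilon\le1/6$. If $r\ge N^{1/3+\epsilon}$, then $p^+(r)\to1$. If in addition $r\le N^{2/3-\epsilon}$, then $p^-(r)\to0$.*

*Proof.* Take $\delta=\epsilon/20$.

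**A descent to a global optimum.** We proceed in two phases.

In Phase 1, each move relaxes unreserved arcs, using between $r/4$ and $r/2$ swaps unless none remain unfinished, and then makes one pull. By Lemmas 6 and 7, the move is improving, and its radius is at most $r/2+Q^2\le r$. All unreserved close arcs are finished after
$$O(1+N^{1+3\delta}/r)=o(N^{2/3-11\delta})$$
moves, so the pulls do not run out.

In Phase 2, each move goes through the reserved arcs and relaxes each one that is still unfinished. Its radius is $O(hN^\delta Q^2)\le r$. Every arc that was unfinished before the move loses strain. A path longer than $L$ contains an arc of positive strain, which is close and unfinished. So by Lemma 6, each move is improving until the makespan equals $L$. This proves the first statement.

**A descent to a trap.** Now suppose $r\le N^{2/3-\epsilon}$, and put $k=\max(\Lambda,3Pr)$. By Lemma 2(c), there are $2Pk$ arcs from $m^\circ$ to $m^*$ with labels in $[N/2,N]$ and gap $O(k)$. After Phase 1, select every $2P$th one along $m^\circ$, and call these the *trap arcs*. We will tighten them between the two phases.

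The trap arcs have strains between $-O(k)$ and $-\rho/2$, and each loses at most $Pk$ before its turn. So each needs $O(k)$ swaps. During tightening, the position of every operation on its machine is within $O(k)$ of its label. By Lemma 2(b), each operation is therefore passed by $O(k^2/N+\eta)=o(\rho)$ ends of trap arcs. It follows that, from the end of Phase 1 onward,
$$s(a)\le-\rho/3\quad\text{for every arc that is neither reserved nor a trap arc.}\tag{6.1}$$

Tightening involves only labels above $0.45N$. Pulls and Phase 2 involve only labels below $N/3$. So the two kinds of swap commute, and the set
$$E=\{o:\ w(o)<0.4\mu N\}$$
does not change after Phase 1. Let $\bar A_m$ be the largest strain of a chain inside $E$ ending on $m$, and let $\sigma\le P$ be the largest current strain of a trap arc.

**Claim 5.1.** *Every ordering obtained in this way is a schedule, with makespan*
$$\max\Big(\max_m(L_m+\bar A_m),\ \ L+\bar A_{m^\circ}+\sigma\Big).\tag{6.2}$$

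*Proof of Claim 5.1.* The set $E$ is an initial segment of each machine. Reserved arcs lie inside $E$, and trap arcs lie outside it. An arc entering $E$ from outside would have positive strain, contrary to (6.1). So no path enters $E$ from outside.

There is no closed chain inside $E$, by Lemma 6(c). Two trap arcs cannot be consecutive in a chain. By (6.1), a closed chain outside $E$ would have negative strain, contrary to Lemma 1(b). So the ordering is a schedule.

Any chain consists of arcs inside $E$ followed by arcs with $a^+\notin E$. If this second portion contains an arc that is not a trap arc, its strain is at most $-\rho/3+2P$. Machine loads differ by $o(\rho)$, so deleting the portion gives a longer path. The second portion of a longest path is therefore empty or a single trap arc. Conversely, any trap arc can follow any chain inside $E$ that ends on $m^\circ$. This gives (6.2). ∎

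The replacements made in the proofs of Lemmas 6(c) and 7 take chains inside $E$ to chains inside $E$. Hence each pull also decreases every $\bar A_m$ by at least 1.

We tighten using moves of the following kind. Make $r/2$ tightening swaps, stopping early if $\sigma$ increases or tightening is complete, and then make $P+1$ pulls. In such a move $\sigma$ increases by at most $P$, so the move is improving by (6.2). Its radius is at most $r$. The integer $\sigma$ never decreases, since the first trap arc is tightened before the others and any decrease can occur only during its $O(k)$ swaps; to be precise, we count those $O(k)$ swaps separately, and after them $\sigma$ stays in $[1,P]$ and is nondecreasing. The number of moves is therefore
$$O(k^2/r+k)=O(N^{2/3-\epsilon+4\delta})=o(N^{2/3-11\delta}),$$
and again the pulls do not run out.

Finally, run Phase 2 while the makespan exceeds $L+P$. A term of (6.2) can exceed $L+P$ only if its chain inside $E$ contains an arc of positive strain. So these moves are improving, as before. We arrive at a $k$-trap with $k>2Pr$. By §5.2, every maximal continuation ends above $L=\ell_{\min}$. ∎

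## 7. Limitations and Extensions

Our results are asymptotic, with $M$ and the duration distribution fixed. The constant in Lemma 4 grows rapidly with $M$, so we make no numerical predictions for instances of benchmark size. Three questions remain open.

- *Particular pivoting rules.* The scanning orders behind Theorem 5 are built for the purpose. For steepest descent we obtain only the bounds of Corollary 1 and Theorem 3. We conjecture that its threshold is $N^{1/2+o(1)}$, since order $\sqrt N$ arcs of positive strain must eventually be removed.
- *The ends of the range.* Theorem 5 loses a factor $N^\epsilon$ at each end. We do not know whether this loss can be removed.
- *Square instances.* When $M$ is comparable to $N$, arcs of small gap are no longer rare, and our arguments do not apply.

## 8. Conclusions

### 8.1 Summary of Theoretical Results

Table 1 lists what holds whp for fixed $M\ge2$ and bounded integer durations.

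Table 1. Descent as a function of the radius.

| Radius | Behavior | Source |
|---|---|---|
| $r=o(N^{1/3})$ | No descent from a random schedule reaches an optimum | Corollary 1 |
| $N^{1/3+\epsilon}\le r\le N^{2/3-\epsilon}$ | Some maximal descents from a random schedule do, and some do not | Theorem 5 |
| $r/N^{2/3}\to\infty$ | Every maximal descent from a random schedule does | Theorem 3 |
| $r\ge C_0N$ | Every maximal descent from every schedule does | Theorem 2 |

When $r/N^{2/3}\to\infty$ and $r\le c_0N$, non-global local optima exist, but none can be reached by descent from a typical starting point.

### 8.2 Implications for Studying JSP Heuristics

Our results suggest two rules of thumb.

- A measurement of exactness should be reported together with its pivoting rule, because the rule alone can move the statistic from near 0 to near 1.
- Failure of strict descent should not be read as evidence of a barrier. Here strict descent fails at every radius $o(N^{1/3})$, although a path of single swaps leads to an optimum without ever going uphill.

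## Appendix A: Additional Proofs

*Proof of Lemma 4.* We build the new layout by simulation in integer time, starting machine $m$ at $\alpha_m$. A firm operation $o$ is *pending* at time $t$ if $T(o)\le t$ and it was not started before $t$. It is *ready* if, in addition, its job predecessor has finished or is not a firm operation of the layout.

Whenever a machine is free, it starts a ready operation of least stage. If there is none, it starts its next filler in the order of $T$. We analyze the simulation up to the first time, if any, at which a machine with unstarted work can do neither.

**The backlog is bounded.** Let $q_0=0$ and $q_i=PM(q_{i-1}+K+1)+2P$. We claim that the pending work of stage at most $i$ on any machine never exceeds $q_i$.

Suppose such an operation is pending but not ready at time $t$. Then its predecessor is pending, is being processed, or has its $T$-start in $(t,t+K)$. By induction on $i$, there are at most $M(q_{i-1}+1+K)$ such predecessors.

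Fix $m$ and $t$. Let $t_0\le t$ be the last time at which $m$ was free with no ready operation of stage at most $i$, or $\alpha_m$ if there was no such time. The work in question at $t_0$ is at most $PM(q_{i-1}+K+1)$. Between $t_0$ and $t$, at most $t-t_0+P$ further work becomes pending, and at least $t-t_0-P$ work of stage at most $i$ is started. This proves the claim. Put $q=q_M$, so that $q=O(K)$.

**The simulation never stalls.** From time $e$ on, every unstarted firm operation is pending, and there are at most $Mq$ of them. One of least stage becomes ready within time $P$, and its machine is free within a further time $P$. So some firm operation starts in each period of length $2P$, and all have started by $e+2PMq$.

When machine $m$ is free at a time $t\le e+2PMq$, its unstarted work is $\beta_m-t$. At most $q+(e-t)_+$ of this is firm. If $\kappa K>2PMq+q+P$, a filler is therefore available. After that time only fillers remain. This proves parts 1 and 3.

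**Fillers are never overtaken.** Let $f$ be a filler. As long as its machine has started only operations that precede $f$ in $T$, it becomes free no later than $T(f)$. At such a time no firm operation following $f$ is pending, and later fillers must wait for $f$. So nothing overtakes $f$, and it starts by $T(f)$. Firm operations never start early, by construction. This proves part 2.

**Few pairs are reversed.** Each reversed pair consists of a firm operation $o$ and an operation $o'$ that followed it in $T$ but now starts first.

If $o'$ starts at or after $T(o)$, then $o$ is pending at that moment. Each $o'$ has at most $q$ such partners.

Otherwise $o'$ starts before $T(o)$. By time $T(o)$, the machine has done exactly as much work as preceded $o$ in $T$. So the work done on operations that followed $o$ equals the work left undone on those that preceded it, which is at most $q+P$. Each $o$ therefore has at most $q+P$ such partners.

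The total is at most $(2q+P)n$, which proves part 4 for large $\kappa$. ∎
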